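\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof~~}}{\hfill$\blacksquare$\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title{Rapid stabilization for a multidimensional wave equation\\ with bounded boundary disturbance\\ under an observability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
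We consider a wave equation with destabilizing lower-order terms and an unknown disturbance added to a Dirichlet or Neumann boundary control. Guzm\'an, Huerta and Parada proved its rapid stabilization on an interval, for regular disturbances and compatible initial data. We prove it in every dimension, for all finite-energy data and all measurable disturbances with a known bound, provided that the adjoint equation is observable from the controlled part of the boundary. The feedback is static: an unbounded linear term plus a multivalued sign. Our main construction lets the sign act on a bounded linear operator of the state instead of on boundary traces. Any decay rate is still achieved, at the unavoidable price of a square root of the initial energy in the estimate. On an interval, with bounded measurable coefficients, a feedback whose sign acts on traces brings the state to rest in the minimal time.
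\end{abstract}

\section{Introduction}

\hspace{0.75cm}\textbf{Some general comments.} An actuator seldom delivers exactly the signal that it is asked for. Under a linear stabilizing feedback, a persistent actuation error usually leaves a persistent vibration. Discontinuous feedback can remove such an error using only a bound on its size. For a string the error is one number at each time. For a membrane it is a function on the boundary, so infinitely many unknown signals must be rejected at once.\medskip

\textbf{A wave equation with boundary disturbance.} Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with $C^2$ boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_1\subset\Gamma$ be nonempty and relatively open, and let $\Gamma_0=\Gamma\setminus\Gamma_1$. We consider
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
u_{tt}=\Delta u+2\lambda(x)u_t+\alpha(x)\cdot\nabla u+\beta(x)u&\text{in }(0,\infty)\times\Omega,\\[0.5ex]
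u=0&\text{on }(0,\infty)\times\Gamma_0,\\[0.5ex]
(u,u_t)(0)=z_0,
\end{array}\right.
\end{equation}
with real bounded coefficients. The control $U$ and the unknown disturbance $p$ enter in one of two ways.

$\bullet$ Dirichlet-Dirichlet case:
\begin{equation}\label{dd}
u=p+U\quad\text{on }(0,\infty)\times\Gamma_1.
\end{equation}

$\bullet$ Dirichlet-Neumann case:
\begin{equation}\label{dn}
\partial_\nu u=p+U\quad\text{on }(0,\infty)\times\Gamma_1.
\end{equation}

The state $z=(u,u_t)$ lies in $X=H\times L^2(\Omega)$, where $H=\{u\in H^1(\Omega):u=0\text{ on }\Gamma_0\}$. Let $Y_D=\{g\in H^{1/2}(\Gamma):g=0\text{ on }\Gamma_0\}$ be the trace space of $H$. The space of boundary data is $Y=Y_D$ for \eqref{dd} and $Y=Y_D'$ for \eqref{dn}; the latter contains $L^2(\Gamma_1)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $Y$. If $\Omega=(0,L)$ and $\Gamma_1=\{L\}$, then $Y=\R$.\medskip

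\textbf{Rapid stabilization.} The energy is
\[
E(t)=\frac12\|z(t)\|_X^2=\frac12\int_\Omega\left(|u_t|^2+|\nabla u|^2+|u|^2\right)dx.
\]
The problem is to find, for each $d>0$, a feedback law independent of $p$ and a constant $C$ such that
\begin{equation}\label{rapid}
E(t)\le Ce^{-2dt}E(0),\qquad t\ge0.
\end{equation}

Guzm\'an, Huerta and Parada \cite{ghp} solved it for $\Omega=(0,L)$, $\Gamma_1=\{L\}$, $\lambda\in C^2$, $\alpha\in C^1$ and $\beta\in C^0$. (Their energy omits $|u|^2$, which is immaterial by Poincar\'e's inequality.) Besides a known bound on $|p|$, they need $p\in W^{2,1}(0,\infty)$ and $p(0)=0$ for \eqref{dd}, and $p\in W^{3,1}(0,\infty)$ and $p(0)=p'(0)=0$ for \eqref{dn}. In particular, their disturbances tend to zero. Their initial data lie in the domain of a nonlinear operator. The proof rests on a one-dimensional backstepping transformation, and they name the need for such a transformation as the main limitation of their approach.\medskip

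\textbf{Stabilization in the disturbed case.} Table \ref{lit} lists the works closest to ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l|l|l}
Work & System & Controller & Convergence\\\hline
\cite{ghp} & wave equation on an interval & sign of boundary traces & any exponential rate\\
\cite{cgp} & cable with a load & sign of boundary traces & some exponential rate\\
\cite{gj} & anti-stable string & sliding mode & rate not prescribed\\
\cite{bmp} & abstract, scalar input & sliding mode & that of a given linear loop\\
\cite{gz} & multidimensional wave equation & disturbance estimator & asymptotic\\
\cite{hp} & abstract boundary system & dynamic output feedback & exponential
\end{tabular}
\caption{Rejection of disturbances that enter with a boundary control.}\label{lit}
\end{table}

We use one assumption on the disturbance and one on the geometry.\medskip

\noindent\textbf{(A)} The map $p:(0,\infty)\to Y$ is measurable and $|p(t)|\le P$ almost everywhere, for a known $P>0$.\medskip

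\noindent\textbf{(O)} There are a compact set $\Gamma_*\subset\Gamma_1$ and $T,c>0$ such that the finite-energy solutions of
\begin{equation}\label{adjoint}
\varphi_{tt}=\Delta\varphi-2\lambda\varphi_t-\dv(\alpha\varphi)+\beta\varphi\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma,
\end{equation}
satisfy $\int_0^T\!\int_{\Gamma_*}|\partial_\nu\varphi|^2\ge c\,\|(\varphi,\varphi_t)(0)\|^2_{H^1_0\times L^2}$.\medskip

Assumption \textbf{(O)} is the usual boundary observability inequality. Zhang \cite{zhang} proved it for wave equations with arbitrary $L^\infty$ lower-order coefficients when $x_0\notin\overline\Omega$, $T>2\max_{\overline\Omega}|x-x_0|$ and $\Gamma_*=\{x\in\Gamma:(x-x_0)\cdot\nu\ge0\}$. Thus \textbf{(O)} holds for all $\lambda,\beta\in L^\infty$ and $\alpha\in W^{1,\infty}$ as soon as $\Gamma_1$ contains this set. For smooth domains and coefficients, the other classical source of such inequalities is the geometric control condition \cite{blr}.

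On $Y$ we set $\sign(g)=\{g/|g|\}$ for $g\ne0$, and we let $\sign(0)$ be the closed unit ball; this is the unit control of \cite{orlov}. We study two static laws,
\begin{align}
U&\in Kz-P\sign(\W z)&&\text{(trace law)},\label{trace}\\
U&\in Kz-P\sign(Sz)&&\text{(interior law)}.\label{interior}
\end{align}
The linear operators $K$ and $\W$ may involve boundary traces of first derivatives of $u$, whereas $S$ is \emph{bounded on $X$}. The laws in \cite{ghp,cgp} are of the first kind.

The distinction matters. In a trace law the argument of the sign reacts instantaneously to $p+U$, so the disturbance is removed through an algebraic loop. An arbitrarily short delay can destroy this mechanism (Remark \ref{delay}). In an interior law the argument of the sign is a continuous function of the state.\medskip

\textbf{Contribution of this paper.} The following results hold for both \eqref{dd} and \eqref{dn}, for every $z_0\in X$, and for every $p$ satisfying \textbf{(A)}.
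\begin{enumerate}
\item Let $n\geq1$, $\lambda,\beta\in L^\infty$ and $\alpha\in W^{1,\infty}$, and assume \textbf{(O)}. For every $d>0$, a trace law gives \eqref{rapid}, and an interior law gives
\[
E(t)\le Ce^{-2dt}\left(E(0)+P\,E(0)^{1/2}\right).
\]
Both closed loops are well posed. If $|p|\le P/2$, an error of size $\varepsilon$ in the argument of the interior sign leaves a displacement of size $O(\varepsilon)$ in $L^2(\Omega)$ (Theorem \ref{main}). No interior law with $S\neq0$ satisfies \eqref{rapid} itself (Proposition \ref{sqrt}).
\item Let $\Omega=(0,L)$, $\Gamma_1=\{L\}$ and $\lambda,\alpha,\beta\in L^\infty$. One trace law gives $E(t)=0$ for $t\ge2L$, and hence \eqref{rapid} for all $d$ at once, with $C=C_0e^{4dL}$. Both $2L$ and $e^{4dL}$ are optimal, and no interior law has a uniform settling time (Theorem \ref{main1d}).
\end{enumerate}
To our knowledge, the first item is the first result with a prescribed decay rate for a multidimensional wave equation with boundary disturbance.

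The main new step is the construction of $S$. Balogoun, Marx and Plestan \cite{bmp} obtain a scalar sliding variable from an eigenvector of the adjoint closed-loop generator. They solve the inclusion for that variable first and the linear equation afterwards, and their estimate also contains a square root. We follow this order of argument. For $n\ge2$, however, one needs an adjoint eigenspace as large as $Y$. Proposition \ref{projection} creates one by changing the linear feedback, with no loss in the decay rate.

That proposition is in the spirit of the finite-dimensional Lyapunov design of sliding surfaces \cite{sdo}, and it uses an indefinite form as in Phillips' theory of dissipative extensions \cite{phillips}. Its starting point is the Gramian method of Komornik \cite{komornik} and Urquiza \cite{urquiza} (see also \cite{vest}), which we lift to the energy space. On an interval we use a control canonical form, an idea due to Russell \cite{russell}. Without disturbance, finite-time stabilization of $2\times2$ hyperbolic systems is well known \cite{cvkb,ho}.\medskip

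\textbf{Organization of this paper.} Section \ref{multi} treats arbitrary dimension and Section \ref{one} the interval. Each goes through the feedback design and the well-posedness before stating its main theorem. Section \ref{final} discusses the scope of the results.

\section{Multidimensional case}\label{multi}

We first fix the notion of solution. Let $X_-=L^2(\Omega)\times H^{-1}(\Omega)$ and define $\A\in\Lin(X,X_-)$ by
\[
\A(u,v)=(v,\ \Delta u+2\lambda v+\alpha\cdot\nabla u+\beta u).
\]
The space
\[
\D=\{z\in X:\A z\in X\}=\{(u,v)\in H\times H:\Delta u\in L^2(\Omega)\}
\]
is a Hilbert space with the graph norm. It carries no boundary condition on $\Gamma_1$. Define $\B\in\Lin(\D,Y)$ by $\B(u,v)=u|_\Gamma$ in case \eqref{dd}, and in case \eqref{dn} by
\[
\langle\B(u,v),\psi|_\Gamma\rangle=\int_\Omega(\psi\Delta u+\nabla u\cdot\nabla\psi)\,dx,\qquad\psi\in H.
\]

\begin{lem}\label{elliptic}
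There is $s_0>0$ such that, for real $s$ with $|s|\ge s_0$, the following maps are isomorphisms:
\[
X\to X_-\times Y_D,\quad z\mapsto((s-\A)z,u|_\Gamma);\qquad\qquad\D\to X\times Y,\quad z\mapsto((s-\A)z,\B z).
\]
\end{lem}

\begin{proof}
The equation $(s-\A)(u,v)=(f_1,f_2)$ means that $v=su-f_1$ and
\[
-\Delta u-\alpha\cdot\nabla u+(s^2-2\lambda s-\beta)u=f_2+(s-2\lambda)f_1.
\]
For large $|s|$ the associated bilinear form is coercive on $H^1(\Omega)$. Apply the Lax--Milgram theorem, on $H^1_0(\Omega)$ after lifting a Dirichlet datum, or on $H$ for a Neumann datum.
\end{proof}

A \emph{trajectory} is a function $z\in C([0,\infty);X)$ with $z'=\A z$ in $X_-$, that is, a finite-energy solution of \eqref{wave} with no condition on $\Gamma_1$. We call it \emph{smooth} if $z\in C^1([0,\infty);X)$, in which case $z\in C([0,\infty);\D)$.

For any trajectory, $\bar z(t)=\int_0^tz(s)\,ds$ satisfies $\A\bar z(t)=z(t)-z(0)$, so $\bar z\in C([0,\infty);\D)$. For $F\in\Lin(\D,Y)$ we define $Fz$ as the distributional derivative of $F\bar z$. This agrees with the pointwise value if $z$ is smooth or if $F$ is bounded on $X$.

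Let $K,F\in\Lin(\D,Y)$. A \emph{solution} of the closed loop with the law $U\in Kz-P\sign(Fz)$ is a trajectory such that $z(0)=z_0$, the distributions $\B z$, $Kz$, $Fz$ belong to $L^2_{\rm loc}([0,\infty);Y)$, and
\[
\B z\in p+Kz-P\sign(Fz)\quad\text{for almost every }t>0.
\]

\subsection{Feedback design}\label{design}

In this subsection $\lambda,\beta\in L^\infty(\Omega)$, $\alpha\in W^{1,\infty}(\Omega;\R^n)$, and \textbf{(O)} holds. Fix $d>0$. We look for an equivalent inner product $\langle\cdot,\cdot\rangle_d$ on $X$ and an operator $\W\in\Lin(\D,Y)$ with three properties.\medskip

\noindent\textbf{(P1)} For some $\mu>0$, the map $z\mapsto((\mu-\A)z,\W z)$ is an isomorphism from $\D$ onto $X\times Y$.\smallskip

\noindent\textbf{(P2)} For some $M>0$ and all $z\in\D$, we have $2\langle\A z,z\rangle_d+2d\|z\|_d^2\le M|\W z|^2$.\smallskip

\noindent\textbf{(P3)} For some $S\in\Lin(X,Y)$ and $m\ge\max\{2d,s_0\}$, we have $\W=S(\A+m)$.\medskip

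\noindent We then take
\begin{equation}\label{K}
K=\B-\W
\end{equation}
in \eqref{trace} and \eqref{interior}. Property \textbf{(P2)} gives decay at rate $d$ up to the input $\W z$. Property \textbf{(P3)} turns the boundary condition into an ordinary differential inclusion for $Sz$.\medskip

$\bullet$ \underline{A Gramian on $X_-$}\medskip

Equation \eqref{adjoint} defines a group on $X_*=H^1_0(\Omega)\times L^2(\Omega)$. Its generator $\A_*$ has domain $(H^2\cap H^1_0)\times H^1_0$ and is a bounded perturbation of a skew-adjoint operator. Hence $\|e^{t\A_*}\|\le e^{\omega_0|t|}$ for some $\omega_0\ge0$. The hidden regularity inequality \cite[Chapter I]{lions}, with the lower-order terms regarded as a source, gives
\begin{equation}\label{hidden}
\int_0^1\!\!\int_\Gamma|\partial_\nu\varphi|^2\le C\|(\varphi,\varphi_t)(0)\|_{X_*}^2.
\end{equation}
We identify $X_-$ with the dual of $X_*$ through
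\[
[z,\Phi]=\langle v,\varphi\rangle_{H^{-1},H^1_0}-\int_\Omega u(\psi+2\lambda\varphi)\,dx,\qquad z=(u,v),\quad\Phi=(\varphi,\psi).
\]
For $z\in X$ and $\Phi\in D(\A_*)$, expanding both brackets gives
\begin{equation}\label{green}
[\A z,\Phi]+[z,\A_*\Phi]=\int_\Omega\big(\dv(\alpha u\varphi)-\nabla u\cdot\nabla\varphi-u\Delta\varphi\big)\,dx=-\int_\Gamma u\,\partial_\nu\varphi.
\end{equation}

Choose a smooth function $\chi$ with $0\le\chi\le1$, $\chi=1$ on $\Gamma_*$ and $\chi=0$ on $\Gamma_0$. Fix $\omega>\max\{\omega_0,d\}$ and set
\[
G(\Phi,\tilde\Phi)=\int_0^\infty e^{-2\omega t}\int_\Gamma\chi\,\partial_\nu\varphi(t)\,\partial_\nu\tilde\varphi(t)\,dt,
\]
where $\varphi(t)$ and $\tilde\varphi(t)$ solve \eqref{adjoint} with data $\Phi$ and $\tilde\Phi$. By \eqref{hidden} and \textbf{(O)}, $G$ is an equivalent inner product on $X_*$. Integration by parts in time gives
\begin{equation}\label{lyap}
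G(\A_*\Phi,\tilde\Phi)+G(\Phi,\A_*\tilde\Phi)=2\omega G(\Phi,\tilde\Phi)-\int_\Gamma\chi\,\partial_\nu\varphi(0)\,\partial_\nu\tilde\varphi(0),
\end{equation}
first on $D(\A_*^2)$ and then on $D(\A_*)$ by density.

Define the isomorphism $Q:X_*\to X_-$ by $[Q\Phi,\tilde\Phi]=G(\Phi,\tilde\Phi)$, and give $X_-$ the equivalent inner product $\langle Q\Phi,Q\tilde\Phi\rangle_Q=G(\Phi,\tilde\Phi)$. Let
\[
\Lambda=Q(\A_*-2\omega)Q^{-1},\qquad\text{with domain }Z=QD(\A_*).
\]

\begin{lem}\label{gram}
The space $Z$, with the graph norm of $\Lambda$, embeds continuously in $X$. For $\zeta\in Z$ we have $\Lambda\zeta=\A\zeta$ and $\langle\Lambda\zeta,\zeta\rangle_Q\le-\omega\|\zeta\|_Q^2$.
\end{lem}

\begin{proof}
The inequality follows from \eqref{lyap} with $\tilde\Phi=\Phi$. Let $\zeta=Q\Phi$ with $\Phi=(\varphi,\psi)\in D(\A_*)$. Since $\varphi\in H^2(\Omega)$, the function $g=\chi\partial_\nu\varphi$ belongs to $Y_D$. Identity \eqref{lyap} reads
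\[
[\Lambda\zeta,\tilde\Phi]+[\zeta,\A_*\tilde\Phi]=-\int_\Gamma g\,\partial_\nu\tilde\varphi,\qquad\tilde\Phi=(\tilde\varphi,\tilde\psi)\in D(\A_*).
\]
Take $s>\max\{s_0,\omega_0\}$. Lemma \ref{elliptic} gives $z=(u,v)\in X$ with $(s-\A)z=(s-\Lambda)\zeta$, $u|_\Gamma=g$ and $\|z\|_X\le C\|\Phi\|_{D(\A_*)}$. Subtracting the last identity from \eqref{green}, we get $[z-\zeta,(s+\A_*)\tilde\Phi]=0$ for all $\tilde\Phi\in D(\A_*)$. As $s+\A_*$ is onto, $z=\zeta$. It follows that $\A\zeta=\Lambda\zeta$.
\end{proof}

$\bullet$ \underline{A modified energy on $X$}\medskip

Fix $k>2\omega+\omega_0$, so that $\Lambda+k:Z\to X_-$ is invertible. By Lemma \ref{gram},
\[
Rz=z-(\Lambda+k)^{-1}(\A+k)z
\]
is a bounded projection of $X$ onto $\ker(\A+k)$, and its kernel is $Z$. Define
\[
\|z\|_d^2=\|(\A+k)z\|_Q^2+\|Rz\|_X^2.
\]
This Hilbert norm is equivalent to $\|\cdot\|_X$, because $z=Rz+(\Lambda+k)^{-1}(\A+k)z$.

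\begin{lem}\label{clf}
For every $\mu>0$ and $f\in X$ there is $z\in\D$ with $(\mu-\A)z=f$ and $\langle\A z,z\rangle_d\le-d\|z\|_d^2$.
\end{lem}

\begin{proof}
The operator $\mu-\Lambda$ is invertible, since $\mu+2\omega>\omega_0$. Put
\[
\zeta=(\mu-\Lambda)^{-1}(f-Rf),\qquad\xi=(\mu+k)^{-1}Rf,\qquad z=\zeta+\xi.
\]
Since $f-Rf\in Z$, both $\zeta$ and $\Lambda\zeta$ lie in $Z$. Thus $\A z=\Lambda\zeta-k\xi\in X$ and $(\mu-\A)z=f$. With $\eta=(\Lambda+k)\zeta\in Z$ we have
\[
(\A+k)z=\eta,\qquad(\A+k)\A z=\Lambda\eta,\qquad Rz=\xi,\qquad R\A z=-k\xi.
\]
Therefore $\langle\A z,z\rangle_d=\langle\Lambda\eta,\eta\rangle_Q-k\|\xi\|_X^2\le-d\|z\|_d^2$.
\end{proof}

$\bullet$ \underline{The sliding variable}\medskip

Fix $\mu\ge s_0$ and let $\N=\{z\in X:\A z=\mu z\}$. This is a closed subspace of $X$, contained in $\D$, on which the norms of $X$ and $\D$ are equivalent. By Lemma \ref{elliptic}, $\B:\N\to Y$ is an isomorphism. Let $\pi$ be the orthogonal projection onto $\N$ for $\langle\cdot,\cdot\rangle_d$, and set
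\begin{equation}\label{S}
m=\mu+2d,\qquad S=\frac1{\mu+m}\B\pi,\qquad\W=S(\A+m).
\end{equation}

\begin{prop}\label{projection}
The operators in \eqref{S} satisfy \textbf{(P1)}, \textbf{(P2)} and \textbf{(P3)}.
\end{prop}

\begin{proof}
Property \textbf{(P3)} holds by definition. Write $\W=\B J$, where $J=(\mu+m)^{-1}\pi(\A+m)$ maps $\D$ into $\N$. On $\N$ the operator $J$ is the identity, so $\W$ maps $\N$ isomorphically onto $Y$. Also $\mu-\A:\D\to X$ is onto and has kernel $\N$. This proves \textbf{(P1)}.

For \textbf{(P2)}, consider the symmetric bilinear form on $\D$
\[
q(z,\tilde z)=\langle\A z,\tilde z\rangle_d+\langle z,\A\tilde z\rangle_d+2d\langle z,\tilde z\rangle_d.
\]
For $z\in\D$ and $\xi\in\N$ we have
\[
q(z,\xi)=\langle(\A+m)z,\xi\rangle_d=(\mu+m)\langle Jz,\xi\rangle_d.
\]
Given $z\in\D$, apply Lemma \ref{clf} with $f=(\mu-\A)z$. The resulting element has the form $z-\xi$ with $\xi\in\N$, and $q(z-\xi,z-\xi)\le0$. Hence
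\[
q(z,z)\le2q(z,\xi)-q(\xi,\xi)=(\mu+m)\left(2\langle Jz,\xi\rangle_d-\|\xi\|_d^2\right)\le(\mu+m)\|Jz\|_d^2.
\]
Finally $\|Jz\|_d\le C|\B Jz|=C|\W z|$, because $Jz\in\N$.
\end{proof}

\begin{rem}
The operator $K$ in \eqref{K} vanishes on $\N$. Hence $K=F(\mu-\A)$ for some $F\in\Lin(X,Y)$: the linear part of the feedback is a bounded operator applied to $\mu z-\A z$.
\end{rem}

\subsection{Well-posedness}\label{wp}

This subsection uses only \textbf{(P1)}--\textbf{(P3)}, \eqref{K} and the boundedness of the coefficients. Property \textbf{(P3)} is needed only for the interior law. We first check that $\B z$ is always a function of time.

\begin{lem}\label{traces}
For every trajectory, $\B z\in L^2_{\rm loc}([0,\infty);Y)$ and
\[
\|\B z\|_{L^2(t,t+1;Y)}\le C\sup_{[t,t+2]}\|z\|_X,\qquad t\ge0.
\]
\end{lem}

\begin{proof}
Only case \eqref{dn} needs a proof. The averages $z_h=(\bar z(\cdot+h)-\bar z)/h$ are smooth trajectories. As $h\to0$ they converge to $z$ locally uniformly in $X$, and $\B z_h\to\B z$ in distributions. So it is enough to prove the estimate for smooth $z$, and by translation for $t=0$.

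The function $\delta=\operatorname{dist}(\cdot,\Gamma)$ is $C^2$ on a collar $\{\delta\le\delta_0\}$ with $\delta_0\le1$. There $|\nabla\delta|=1$, and $\nabla\delta=-\nu$ on $\Gamma$. Let $g(t)=\sum_i\phi_i(t)g_i$ be a finite sum with $\phi_i\in C_c^\infty(0,1)$ and $g_i\in Y_D$. Let $\psi(t)\in H$ be the image of $g(t)$ under a fixed bounded linear lifting, with values supported in $\{\delta\le\delta_0/2\}$. For each choice of sign, put
\[
\Psi(t,x)=\psi(t\mp\delta(x),x),\qquad\Xi(t,x)=(\nabla\psi)(t\mp\delta(x),x).
\]
Then $\nabla\Psi=\Xi\mp\Psi_t\nabla\delta$, and therefore
\begin{align*}
\dv\big[(\nabla u\mp u_t\nabla\delta)\Psi\big]={}&(\Delta u-u_{tt}\mp u_t\Delta\delta)\Psi+(\nabla u\mp u_t\nabla\delta)\cdot\Xi\\
&+\partial_t\big[(u_t\mp\nabla u\cdot\nabla\delta)\Psi\big].
\end{align*}
Integrate over $(0,2)\times\Omega$. The left-hand side gives $\int_0^1\big(\langle\B z,g\rangle\pm\int_\Gamma u_tg\big)dt$.

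On the right-hand side, $\|\Delta u-u_{tt}\|_{L^2(\Omega)}\le C\|z\|_X$ by \eqref{wave}, and $\Psi(2)=0$. By Fubini's theorem, the norms of $\Psi$ and $\Xi$ in $L^2((0,2)\times\Omega)$ are at most $C\|g\|_{L^2(0,1;Y_D)}$. The coarea formula and the trace inequality on the level sets of $\delta$ give
\[
\|\Psi(0)\|_{L^2(\Omega)}^2\le\int_0^{\delta_0}\!\!\int_{\{\delta=s\}}|\psi(s,\cdot)|^2\,ds\le C\|g\|^2_{L^2(0,1;Y_D)}.
\]
Adding the identities for the two signs removes the boundary term in $u_t$. We obtain
\[
\Big|\int_0^1\langle\B z,g\rangle\,dt\Big|\le C\|g\|_{L^2(0,1;Y_D)}\sup_{[0,2]}\|z\|_X.
\]
Such functions $g$ are dense in $L^2(0,1;Y_D)$, and the estimate follows.
\end{proof}

\begin{prop}\label{linear}
For $z_0\in X$ and $w\in L^2_{\rm loc}([0,\infty);Y)$, there is a unique trajectory with $z(0)=z_0$ and $\W z=w$. It satisfies
\begin{equation}\label{iss}
\|z(t)\|_d^2\le e^{-2dt}\Big(\|z_0\|_d^2+M\int_0^te^{2ds}|w(s)|^2\,ds\Big).
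\end{equation}
\end{prop}

\begin{proof}
Let $\A_1$ be the restriction of $\A$ to $\ker\W$. By \textbf{(P1)} and \textbf{(P2)}, the linear operator $-\A_1$ is maximal monotone. So $\A_1$ is densely defined and generates a contraction semigroup \cite[Chapter 7]{brezis11}. By \textbf{(P1)} there is $\mathcal E\in\Lin(Y,\D)$ with $\A\mathcal E=\mu\mathcal E$ and $\W\mathcal E=I$.

Suppose first that $z_0\in\ker\W$ and $w\in C_c^\infty((0,\infty);Y)$. The problem
\[
\xi'=\A_1\xi+\mathcal E(\mu w-w'),\qquad\xi(0)=z_0,
\]
has a classical solution. Then $z=\xi+\mathcal Ew$ is a smooth trajectory with $\W z=w$, and \textbf{(P2)} gives \eqref{iss}.

General data are limits of such data. By \eqref{iss}, the corresponding trajectories converge locally uniformly in $X$, so their primitives converge locally uniformly in $\D$. The limit is a trajectory that satisfies $\W\bar z(t)=\int_0^tw$ and \eqref{iss}.

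If $z_0=0$ and $w=0$, then $\bar z$ is a classical solution of $\bar z'=\A_1\bar z$ with $\bar z(0)=0$. Hence $z=0$, which proves uniqueness.
\end{proof}

\begin{prop}\label{closed}
Assume \textbf{(A)} and let $z_0\in X$. Each of the laws \eqref{trace} and \eqref{interior} gives a unique solution. For every $T>0$, it depends continuously in $C([0,T];X)$ on $(z_0,p)\in X\times L^2(0,T;Y)$. Under \eqref{trace} we have $\W z=0$ and $\|z(t)\|_d\le e^{-dt}\|z_0\|_d$. Under \eqref{interior} we have
\begin{equation}\label{decay}
\|z(t)\|_d^2\le e^{-2dt}\left(\|z_0\|_d^2+2MP|Sz_0|\right).
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{traces} and \eqref{K}, a solution is a trajectory issued from $z_0$ for which $w=\W z$ is locally square integrable and satisfies $w\in p-P\sign(w)$, or $w\in p-P\sign(Sz)$, respectively.

Consider the trace law. The inclusion implies $|w|^2=(p,w)-P|w|\le0$. Conversely $w=0$ satisfies it, because $p/P\in\sign(0)$. All the claims then follow from Proposition \ref{linear}.

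Consider the interior law. For any trajectory, put $\sigma=Sz$. Property \textbf{(P3)} gives $\W\bar z(t)=\sigma(t)-\sigma(0)+m\int_0^t\sigma$, that is,
\begin{equation}\label{ode}
\W z=\sigma'+m\sigma.
\end{equation}
So $z$ is a solution exactly when $z(0)=z_0$, $\sigma\in H^1_{\rm loc}([0,\infty);Y)$ and
\begin{equation}\label{inclusion}
\sigma'+m\sigma+P\sign(\sigma)\ni p,\qquad\sigma(0)=Sz_0.
\end{equation}
This is $\sigma'+\partial\phi(\sigma)\ni p$ for the continuous convex function $\phi(\sigma)=\frac m2|\sigma|^2+P|\sigma|$. For such a function, every initial value and every locally square integrable source give a unique solution in $H^1_{\rm loc}([0,\infty);Y)$ \cite[Theorems 3.4 and 3.6]{brezis73}. Thus $w$ is determined by the data, and so is $z$ by Proposition \ref{linear}.

For existence, solve \eqref{inclusion} and let $z$ be the trajectory with $z(0)=z_0$ and $\W z=\sigma'+m\sigma$. By \eqref{ode}, $Sz$ and $\sigma$ solve the same linear initial value problem. Hence $Sz=\sigma$, and $z$ is a solution.

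We now prove \eqref{decay}. Where $\sigma\ne0$, put $\theta=\sigma/|\sigma|$. Almost everywhere on this set,
\[
|\sigma|'+m|\sigma|=(p,\theta)-P,\qquad|w|^2=|p-P\theta|^2\le2P\big(P-(p,\theta)\big).
\]
Almost everywhere on $\{\sigma=0\}$ we have $\sigma'=0$, $|\sigma|'=0$ and $w=0$. In both cases
\[
e^{mt}|w|^2\le-2P\left(e^{mt}|\sigma|\right)'.
\]
Hence $\int_0^\infty e^{mt}|w|^2dt\le2P|Sz_0|$. Since $m\ge2d$, \eqref{iss} gives \eqref{decay}.

Finally, let $(z_0^j,p^j)\to(z_0,p)$. By monotonicity of $\partial\phi$, $\sigma^j\to\sigma$ uniformly on $[0,T]$. Solutions of \eqref{inclusion} satisfy
\[
\int_0^T|\sigma'|^2dt+\phi(\sigma(T))=\phi(\sigma(0))+\int_0^T(p,\sigma')\,dt.
\]
This identity shows first that $(\sigma^j)'$ is bounded in $L^2(0,T;Y)$, so that it converges weakly to $\sigma'$. It then shows that the norms converge. Thus $w^j\to w$ in $L^2(0,T;Y)$, and \eqref{iss} gives $z^j\to z$.
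\end{proof}

The next result allows an error in the argument of the interior sign.

\begin{prop}\label{robust}
Let $|p|\le P/2$ and $\varepsilon>0$. Let $z$ be a trajectory issued from $z_0$ with $\W z=p-P\theta$, where $\theta$ is measurable, $\theta(t)\in\sign(Sz(t)+e(t))$ and $|e(t)|\le\varepsilon$. Then
\begin{equation}\label{weak}
\|u(t)\|_{L^2(\Omega)}+\|u_t(t)\|_{H^{-1}(\Omega)}\le C\left(e^{-dt}\|z_0\|_X+\varepsilon\right),
\end{equation}
with $C$ independent of $z$, $p$, $P$ and $\varepsilon$.
\end{prop}

\begin{proof}
With $\sigma=Sz$ we have $(\theta,\sigma)=|\sigma+e|-(\theta,e)\ge|\sigma|-2\varepsilon$. By \eqref{ode},
\[
\tfrac12\left(|\sigma|^2\right)'+m|\sigma|^2\le\tfrac P2\left(4\varepsilon-|\sigma|\right).
\]
It follows that $|\sigma(t)|\le\max\{4\varepsilon,e^{-mt}|Sz_0|\}$.

Since $m\ge s_0$, Lemma \ref{elliptic} gives $\zeta_0\in\D$ with $(\A+m)\zeta_0=z_0$ and $\|\zeta_0\|_X\le C\|z_0\|_X$. Set
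\[
\zeta(t)=e^{-mt}\zeta_0+\int_0^te^{-m(t-s)}z(s)\,ds.
\]
Using $\A z=z'$ and integrating by parts in $X_-$, we find $\A\zeta=z-m\zeta=\zeta'$. So $\zeta$ is a smooth trajectory, and $\W\zeta=S(\A+m)\zeta=\sigma$. As $m>d$, \eqref{iss} gives $\|\zeta(t)\|_X\le C(e^{-dt}\|z_0\|_X+\varepsilon)$. This proves \eqref{weak}, because $z=(\A+m)\zeta$ and $\A\in\Lin(X,X_-)$.
\end{proof}

\subsection{Conclusion}

Propositions \ref{projection}, \ref{closed} and \ref{robust}, with the equivalence of $\|\cdot\|_d$ and $\|\cdot\|_X$, prove our main result.

\begin{thm}\label{main}
Let $\Omega\subset\R^n$ be a bounded $C^2$ domain, $\lambda,\beta\in L^\infty(\Omega)$ and $\alpha\in W^{1,\infty}(\Omega;\R^n)$. Assume \textbf{(O)} and let $d>0$. In each of the cases \eqref{dd} and \eqref{dn} there are $K,\W\in\Lin(\D,Y)$, $S\in\Lin(X,Y)$ and $C\ge1$ such that the following holds for every $P>0$, every $p$ satisfying \textbf{(A)}, and every $z_0\in X$.
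\begin{enumerate}
\item[(a)] With $U\in Kz-P\sign(\W z)$, the closed loop has a unique solution, and
\[
E(t)\le Ce^{-2dt}E(0),\qquad t\ge0.
\]
\item[(b)] With $U\in Kz-P\sign(Sz)$, the closed loop has a unique solution, and
\[
E(t)\le Ce^{-2dt}\left(E(0)+P|Sz_0|\right),\qquad t\ge0.
\]
\item[(c)] If $|p|\le P/2$ and the argument of the sign in (b) carries an error of norm at most $\varepsilon$, then every solution satisfies \eqref{weak}.
\end{enumerate}
In (a) and (b) the solution depends continuously on $(z_0,p)$, in the sense of Proposition \ref{closed}.
\end{thm}

By Lemma \ref{traces}, in (a) and (b) we also have $\|U+p\|_{L^2(t,t+1;Y)}=O(e^{-dt})$. The control therefore recovers $-p$ at the prescribed rate.

\begin{rem}\label{delay}
Suppose that $|p|\le P/2$ and that the sign is evaluated with a delay $h$. For the interior law this means $\theta(t)\in\sign(\sigma(\max\{t-h,0\}))$. From \eqref{ode} we get $|\sigma'|\le m|Sz_0|+4P$, so (c) applies with $\varepsilon=h(m|Sz_0|+4P)$.

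For the trace law with $Y=\R$, it means $w=p-P\theta$ and $\theta(t)\in\sign(w(t-h))$. If $\theta=1$ on $(0,h)$, then $\theta=(-1)^j$ on $(jh,(j+1)h)$, whatever $p$ is. However small $h$ may be, the sign term no longer responds to the disturbance.
\end{rem}

The additional term in (b) cannot be removed by another choice of $K$ and $S$.

\begin{prop}\label{sqrt}
Let $K\in\Lin(\D,Y)$, $S\in\Lin(X,Y)\setminus\{0\}$ and $P>0$ be arbitrary, and let $p=0$. There is no constant $C$ such that, under \eqref{interior}, every initial state has a solution with $E(t)\le CE(0)$ for all $t\ge0$.
\end{prop}

\begin{proof}
Suppose that there is one. Fix $z_0$ with $Sz_0\ne0$, and let $\varepsilon z^\varepsilon$ be such a solution issued from $\varepsilon z_0$. The trajectories $z^\varepsilon$ are uniformly bounded in $X$, and hence uniformly Lipschitz in $X_-$.

The embedding $X\subset X_-$ is injective, so the functionals that are continuous on $X_-$ are dense in $X'$. It follows that the functions $t\mapsto(Sz^\varepsilon(t),Sz_0)$ are equicontinuous. They are therefore at least $|Sz_0|^2/2$ on an interval $[0,\tau]$ independent of $\varepsilon$. Then, for some $c>0$ independent of $\varepsilon$,
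\[
\big((\B-K)\overline{z^\varepsilon}(\tau),Sz_0\big)=-\frac P\varepsilon\int_0^\tau\frac{(Sz^\varepsilon,Sz_0)}{|Sz^\varepsilon|}\,dt\le-\frac c\varepsilon.
\]
But $\overline{z^\varepsilon}(\tau)$ is bounded in $\D$, since $\A\overline{z^\varepsilon}(\tau)=z^\varepsilon(\tau)-z_0$. Letting $\varepsilon\to0$ gives a contradiction.
\end{proof}

\section{One-dimensional case}\label{one}

We now take $\Omega=(0,L)$ and $\Gamma_1=\{L\}$, as in \cite{ghp}, and assume only that $\lambda,\alpha,\beta\in L^\infty(0,L)$. Here $Y=\R$ and $\D=(H^2(0,L)\cap H)\times H$. The Robin term allowed in the Dirichlet-Neumann theorem of \cite{ghp} is covered by subtracting it from the control.

\subsection{Feedback design}

We replace the Gramian by a change of variables that turns \eqref{wave} into a transport equation. The new state at time $t$ is the flux $u_x(\cdot,0)$ on the window $(t-L,t+L)$. Put
\[
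e_{\pm1}(x)=\exp\Big(-\int_0^x\big(\tfrac12\alpha\pm\lambda\big)\Big),\qquad e_0=0.
\]

\begin{lem}\label{canonical}
There are an isomorphism $\Pi:X\to L^2(-L,L)$ and functionals $\ell_\pm\in X'$ such that $\Pi\D=H^1(-L,L)$ and, for $z=(u,v)\in\D$ and $y=\Pi z$,
\begin{equation}\label{form}
\Pi\A z=y',\qquad u'(L)\pm v(L)=e_{\pm1}(L)\,y(\pm L)+\ell_\pm(z).
\end{equation}
\end{lem}

\begin{proof}
Choose bounded Borel representatives of the coefficients. The indices $i,j$ range over $\{-1,0,1\}$. In the variables $r_{\pm1}=u_x\pm u_t$ and $r_0=u$, equation \eqref{wave} becomes
\begin{equation}\label{system}
\partial_xr_j-j\,\partial_tr_j=\sum_ia_{ji}(x)\,r_i,
\end{equation}
where $a_{\pm1,1}=-\frac\alpha2-\lambda$, $a_{\pm1,-1}=-\frac\alpha2+\lambda$, $a_{\pm1,0}=-\beta$, $a_{0,\pm1}=\frac12$ and $a_{0,0}=0$.

Given $y\in C^\infty(\R)$, we solve this system in the $x$ direction with $r_j(t,0)=|j|\,y(t)$. In integral form,
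\begin{equation}\label{integral}
r_j(t,x)=|j|\,y(t+jx)+\sum_i\int_0^xa_{ji}(\xi)\,r_i\big(t+j(x-\xi),\xi\big)\,d\xi.
\end{equation}
Substitution shows that
\[
r_j(t,x)=e_j(x)\,y(t+jx)+\int_{-x}^xk_j(x,s)\,y(t+s)\,ds
\]
solves \eqref{integral}, provided that the kernels vanish for $|s|>x$ and satisfy
\[
k_j(x,s)=\sum_{i\ne j}\frac{1}{|i-j|}\big(a_{ji}e_i\mathbf 1_{[0,x]}\big)\Big(\frac{s-jx}{i-j}\Big)+\sum_i\int_0^xa_{ji}(\xi)\,k_i\big(\xi,s-j(x-\xi)\big)\,d\xi.
\]
The first sum is bounded and vanishes for $|s|>x$. The integral operator preserves this support condition, and its $N$-th power has norm at most $(CL)^N/N!$ in the supremum norm. Successive approximations therefore give bounded Borel kernels.

The functions $r_j$ are smooth in $t$. By \eqref{integral}, they and their time derivatives are Lipschitz in $x$, and \eqref{system} holds. By \eqref{system}, the function $\partial_tr_0-\frac12(r_1-r_{-1})$ is independent of $x$, and it vanishes at $x=0$. Hence $r_{\pm1}=\partial_xr_0\pm\partial_tr_0$, and $r_0$ solves the wave equation with $r_0(t,0)=0$.

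For $y\in L^2(-L,L)$, define $\mathcal Ty=(u,v)\in X$ by $u(0)=0$ and
\[
(u'\pm v)(x)=e_{\pm1}(x)\,y(\pm x)+\int_{-x}^xk_{\pm1}(x,s)\,y(s)\,ds.
\]
This is a Volterra system of the second kind for $(y(x),y(-x))$, with bounded kernels. So $\mathcal T$ is an isomorphism. Set
\[
\Pi=\mathcal T^{-1},\qquad\ell_\pm(z)=\int_{-L}^Lk_{\pm1}(L,s)\,(\Pi z)(s)\,ds.
\]
For smooth $y$ we have $\mathcal Ty=(r_0,\partial_tr_0)(0,\cdot)$. Thus $\mathcal Ty\in\D$, $\A\mathcal Ty=\mathcal Ty'$, $u'(0)=y(0)$, and the second identity in \eqref{form} holds. These facts extend to $y\in H^1(-L,L)$ by density.

Conversely, let $z=(u,v)\in\D$. Choose $y\in H^1(-L,L)$ with $y'=\Pi\A z$ and $y(0)=u'(0)$. Then $\A(z-\mathcal Ty)=0$. So $z-\mathcal Ty=(\tilde u,0)$, where $\tilde u''+\alpha\tilde u'+\beta\tilde u=0$ and $\tilde u(0)=\tilde u'(0)=0$. Hence $z=\mathcal Ty$.
\end{proof}

For $m\in(0,\infty]$, set
\[
\rho=e^{-2mL},\qquad\vartheta=\rho\,\frac{e_1(L)}{e_{-1}(L)},
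\]
with $\rho=\vartheta=0$ if $m=\infty$. Fix $m_0\ge s_0$ such that $\rho,\vartheta\le\frac12$ for $m\ge m_0$. For such $m$, put $\gamma=e_1(L)/(1-\vartheta)$ and define, with $y=\Pi z$,
\begin{equation}\label{W1}
\W z=\gamma\big(y(L)-\rho\,y(-L)\big),\qquad Sz=\gamma\int_{-L}^Le^{m(s-L)}y(s)\,ds.
\end{equation}
The functional $S$ is used only when $m<\infty$. By \eqref{form},
\[
\W z=u'(L)+\kappa\,v(L)-\ell(z),\qquad\kappa=\frac{1+\vartheta}{1-\vartheta},\qquad\ell=\frac{\ell_+-\vartheta\ell_-}{1-\vartheta}\in X'.
\]
The linear part \eqref{K} of the feedback is therefore
\begin{equation}\label{K1}
Kz=\begin{cases}
u(t,L)-u_x(t,L)-\kappa\,u_t(t,L)+\ell(z)&\text{in case \eqref{dd}},\\
-\kappa\,u_t(t,L)+\ell(z)&\text{in case \eqref{dn}}.
\end{cases}
\end{equation}

\begin{rem}\label{noflux}
In case \eqref{dn}, the interior law uses only the tip velocity and two bounded functionals of the state. It does not use the disturbed flux $u_x(t,L)$, which in general enters the law of \cite{ghp}.
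\end{rem}

\subsection{Well-posedness}

It suffices to check the hypotheses of Section \ref{wp}. For $d>0$ we use the norm
\[
\|z\|_d^2=\int_{-L}^Le^{2d(s-L)}|(\Pi z)(s)|^2\,ds,
\]
which satisfies
\begin{equation}\label{equiv}
e^{-4dL}\|\Pi z\|_{L^2}^2\le\|z\|_d^2\le\|\Pi z\|_{L^2}^2.
\end{equation}

\begin{prop}\label{check}
Let $\max\{m_0,2d\}\le m\le\infty$. The operators \eqref{W1} satisfy \textbf{(P1)} and \textbf{(P2)}, with $M=2/\gamma^2$. If $m<\infty$, they also satisfy \textbf{(P3)}.
\end{prop}

\begin{proof}
Let $\mu>0$. The equation $\mu y-y'=f$ is solvable in $H^1(-L,L)$ for every $f\in L^2(-L,L)$, uniquely up to multiples of $e^{\mu s}$. Since $e^{\mu L}-\rho e^{-\mu L}\ne0$, \textbf{(P1)} holds.

Next, $2\rho^2\le\rho\le e^{-4dL}$. Hence
\[
2\langle\A z,z\rangle_d+2d\|z\|_d^2=y(L)^2-e^{-4dL}y(-L)^2\le y(L)^2-2\rho^2y(-L)^2\le2\big(y(L)-\rho\,y(-L)\big)^2,
\]
which is \textbf{(P2)}. Finally, $S(\A+m)z=\gamma\int_{-L}^L\big(e^{m(s-L)}y\big)'ds=\W z$.
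\end{proof}

\subsection{Conclusion}

\begin{thm}\label{main1d}
Let $\Omega=(0,L)$, $\Gamma_1=\{L\}$ and $\lambda,\alpha,\beta\in L^\infty(0,L)$. There is $C_0\ge1$, depending only on $L$ and the coefficients, such that the following holds in both cases \eqref{dd} and \eqref{dn}.
\begin{enumerate}
\item[(a)] Use the trace law given by \eqref{W1} and \eqref{K1} with $m=\infty$. For every $z_0\in X$ and every $p$ satisfying \textbf{(A)}, there is a unique solution, and
\[
E(t)\le C_0E(0)\ \text{ for }t\le2L,\qquad E(t)=0\ \text{ for }t\ge2L.
\]
In particular, \eqref{rapid} holds for every $d>0$ with $C=C_0e^{4dL}$.
\item[(b)] Let $d>0$, and use the interior law given by \eqref{W1} and \eqref{K1} with $\max\{m_0,2d\}\le m<\infty$. For the same data there is a unique solution, and
\[
E(t)\le C_0e^{4dL}e^{-2dt}\left(E(0)+m^{-1/2}P\,E(0)^{1/2}\right),\qquad t\ge0.
\]
Statement (c) of Theorem \ref{main} also holds for this law.
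\item[(c)] For every $T\in(0,2L)$ there is $z_0\ne0$ such that every trajectory issued from $z_0$ satisfies $E(T)\ge E(0)/C_0$. Hence no control has a uniform settling time below $2L$, and the constant in \eqref{rapid} is always at least $e^{4dL}/C_0$.
\item[(d)] Let $K\in\Lin(\D,\R)$, $S\in X'$ and $P,T>0$ be arbitrary, and let $p=0$. Then the closed loop with the law \eqref{interior} has a solution on $[0,T]$ with $E(T)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Existence and uniqueness in (a) and (b) follow from Propositions \ref{check} and \ref{closed}. We shall use that, by Lemma \ref{canonical}, every $y\in L^2_{\rm loc}([-L,\infty))$ defines a trajectory through $\Pi z(t)=y(t+\cdot)$.

(a) Let $y$ be $\Pi z_0$, extended by zero to $(L,\infty)$. The associated trajectory satisfies $\W\bar z(t)=\gamma\int_0^ty(s+L)\,ds=0$, so it is the solution. The norm $\|\Pi z(t)\|_{L^2}$ is nonincreasing and vanishes for $t\ge2L$.

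(b) We have $|Sz_0|\le\gamma(2m)^{-1/2}\|\Pi z_0\|_{L^2}$, $M=2/\gamma^2$ and $\gamma\ge e_1(L)$. The estimate follows from \eqref{decay} and \eqref{equiv}. The last claim is Proposition \ref{robust}.

(c) For any trajectory, $\Pi z(t)-\Pi z_0=\partial_s\Pi\bar z(t)$. Thus $\Pi z$ solves $\partial_t(\Pi z)=\partial_s(\Pi z)$ in distributions, and
\[
(\Pi z(T))(s)=(\Pi z_0)(s+T)\quad\text{for almost every }s\in(-L,L-T).
\]
Choose $\Pi z_0\ne0$ supported in $(T-L,L)$. Then $\|\Pi z(T)\|_{L^2}\ge\|\Pi z_0\|_{L^2}$, which gives the first claim. It forces $C\ge e^{2dT}/C_0$ in \eqref{rapid}, and we let $T\to2L$.

(d) Write $Sz=\int_{-L}^Lg\,\Pi z\,ds$ with a real $g\in L^2(-L,L)$. The function $F(\zeta)=\int_{-L}^Lg(s)e^{\zeta s}ds$ is entire and of exponential type. By the Riemann--Lebesgue lemma, it tends to zero at both ends of the imaginary axis. It is therefore not of the form $e^{a+b\zeta}$, and Hadamard's factorization theorem gives a zero $\zeta_*\in\mathbb C$.

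The function $y(s)=\varepsilon\operatorname{Re}e^{\zeta_*s}$ defines a smooth trajectory with $Sz(t)=0$ and $z(t)\ne0$ for all $t$. If $\varepsilon>0$ is small, then $|(\B-K)z(t)|\le P$ on $[0,T]$. So $z$ solves the closed loop on that interval.
\end{proof}

\section{Concluding remarks}\label{final}

Under \textbf{(A)} and \textbf{(O)}, and with the coefficients of Theorem \ref{main}, rapid stabilization with boundary disturbance needs no backstepping transformation, no time regularity of the disturbance and no compatibility of the initial state. The proof of Proposition \ref{projection} uses the wave equation only through Lemmas \ref{elliptic} and \ref{clf}, so it may be useful for other boundary control systems.

The results have three limitations. The feedback laws use the full state and the exact coefficients. Their linear part is unbounded and, outside the case of Remark \ref{noflux}, may involve the boundary value on which the disturbance acts. The robustness estimate \eqref{weak} concerns errors in the sign term only, and it holds in a norm weaker than the energy.

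\end{document}
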